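# An Elementary Approximation Scheme for Constrained MDPs with Trajectory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bernasconi, Castiglioni, and Marchesi (2026) on constrained MDPs whose expected future costs must be non-positive after every trajectory. For a constant number of constraints, the theorem provides a policy that earns at least the optimal safe reward and violates each constraint by at most $\epsilon$, in time polynomial in $1/\epsilon$ and the input size. The original proof approximates polytopes of reward-cost values and optimizes over them. We instead maintain short lists of *exactly* attainable values, trimmed as in the classical approximation scheme for knapsack. Safety then holds by construction, and a single error estimate gives optimality. The proof needs no linear programming, no concavity argument, and no external result.

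## 1 Introduction

In a constrained Markov decision process (CMDP) [Altman, 1999], a planner maximizes expected reward subject to bounds on expected costs, all measured from the start of the episode. Bernasconi et al. [2026] study the stronger requirement of *trajectory safety*, under which the expected remaining costs must be non-positive whatever has happened so far. Optimal policies may then depend on the whole trajectory, and there are exponentially many constraints to meet. Nevertheless, their main result (Theorems 6.4 and 6.5 of that paper) shows that, with a constant number of cost functions, one can match the optimal reward in polynomial time while violating each constraint by at most $\epsilon$.

Their dynamic program assigns a reward to each cost budget on a grid, takes convex hulls, and solves a bilinear program over them. The continuation budgets it returns lie off the grid and must be rounded again. As a result, the values in the tables differ from those of the policy that is eventually played, and much of the analysis goes into comparing the two.

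In this paper, we avoid that comparison by never rounding a value. Every vector in our tables is the true reward-cost vector of a policy, so its safety can be checked by looking at it. We keep the tables small by *discarding* vectors: among those with nearly equal costs, only one with the largest reward survives.

It remains to handle randomization, and a toy example shows how. Suppose there is one step and there are two actions, with reward-cost pairs $(0,-1/2)$ and $(1,1)$. The best safe policy plays the second action with probability $1/3$. If only multiples of $1/10$ are allowed, the nearest probability $3/10$ loses reward. The other neighbor, $4/10$, gains reward and has cost only $1/10$. In general, the reward of a mixture of two options is affine in the mixing weight, so one of the two rounding directions never loses reward. We therefore mix in the actions one at a time.

### 1.1 Original Contributions

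We prove the main result of Bernasconi et al. [2026] at full strength, with a different algorithm (Theorems 4.3 and 4.4). The benchmark is the best safe randomized history-dependent policy, no reward is lost, and any constant number of constraints is allowed. Approximate safety holds after every trajectory, including those of probability zero. The two proofs compare as follows.

| Step in Bernasconi et al. [2026] | Counterpart here |
|---|---|
| Concavity of the value of a parametric linear program (Lemma C.1) | Not needed |
| The tables dominate an optimal policy (Lemma 6.2) | Lemma 4.1, using the two observations of Lemma 3.2 |
| The policy earns the tabulated reward (Lemma 6.1), and its costs drift by at most $\epsilon$ (Lemma 6.3) | One identity (Lemma 4.2) |
| Extended formulations of convex hulls, linearization of the bilinear program, recovery of its solution, and an LP solver (Theorem 6.5) | Counting grid cells and denominators |

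Our grid is finer than theirs, by a factor linear in the numbers of states and actions. We do not claim a better running time.

### 1.2 Related Works

With one constraint, trajectory safety coincides with the *participation constraints* of Zhang et al. [2022a], who give an approximation scheme based on concave Pareto curves. Zhang et al. [2022b] solve that case exactly in polynomial time, using binary searches over directions in the plane and an analysis of numerical precision. Gan and Mandal [2026] treat a discounted infinite-horizon version with one cost function. They iterate a set-valued operator on grid polytopes and allow additive errors in both reward and cost. We consider finite horizons only.

Polytope approximations of attainable values also appear in stochastic games [MacDermed et al., 2011] and in principal-agent problems [Gan et al., 2023]. Like Bernasconi et al. [2026], we execute a policy by carrying a continuation value as its memory. This idea goes back to work on repeated games and contracts [Spear and Srivastava, 1987, Abreu et al., 1990].

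**Relationship to Knapsack-Style Schemes.** Trimming the lists of a dynamic program is due to Ibarra and Kim [1975] and was systematized by Woeginger [2000]. Papadimitriou and Yannakakis [2000] approximate Pareto sets by keeping one point per grid cell. Two later lines of work are closest to our technique. Bošanský et al. [2015] approximate Stackelberg equilibria on game trees with tables that discretize only one of the two payoffs, and Aradhye et al. [2021] extend this to acyclic graphs, which they first make binary. McMahan [2024] computes deterministic CMDP policies by processing successor states one at a time and rounding the partial sums, and McMahan [2025] obtains bicriteria guarantees for several constraints by means of rounded budgets. We claim none of these devices as new. Our contribution is to show that trimming exact values, together with rounding mixing weights toward the larger reward, is all that the theorem requires.

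## 2 The Model

### 2.1 CMDPs and Value Vectors

Write $[n]:=\{1,\dots,n\}$. A CMDP $\mathcal M$ has states $[S]$, actions $[A]$, a horizon $H$, and an initial distribution $\beta$. For each step $h\in[H]$, it specifies transition probabilities $p_h(s'|s,a)$, rewards $r_h(s,a)\in[0,1]$, and costs $c_{h,i}(s,a)\in[-1,1]$ for $i\in[m]$. All data are rational and listed explicitly in binary. We collect rewards and costs in the vector

$$f_h(s,a):=\big(r_h(s,a),\,c_{h,1}(s,a),\dots,c_{h,m}(s,a)\big)\in\mathbb R^{1+m}.$$

Coordinate $0$ of a vector in $\mathbb R^{1+m}$ is called its *reward*, and coordinates $1,\dots,m$ are called its *costs*.

A *trajectory* of length $h\in[H+1]$ is any sequence $\tau=(s_1,a_1,\dots,a_{h-1},s_h)$, whether or not it has positive probability. We write $\mathcal T_h(s)$ for the set of those ending in $s$, and $\tau\oplus(a,s')$ for the extension of $\tau$ by one action and one state. A *policy* $\pi$ assigns an action distribution $\pi(\cdot|\tau)$ to each trajectory of length at most $H$.

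The *value vector* $U^\pi(\tau)$ lists the expected remaining reward and costs. It is $\mathbf 0$ when $\tau$ has length $H+1$. For $\tau\in\mathcal T_h(s)$ with $h\le H$, it is defined by

$$U^\pi(\tau)=\sum_{a\in[A]}\pi(a|\tau)\Big[f_h(s,a)+\sum_{s'\in[S]}p_h(s'|s,a)\,U^\pi\big(\tau\oplus(a,s')\big)\Big].\tag{1}$$

The expected reward of $\pi$ is $V^\pi:=\sum_s\beta(s)\,U^\pi_0((s))$.

### 2.2 Safe Policies and the Benchmark

**Definition 2.1** (Bernasconi et al., 2026)**.** A policy $\pi$ is *$\epsilon$-safe* if $U^\pi_i(\tau)\le\epsilon$ for all $i\in[m]$ and all trajectories $\tau$. It is *safe* if it is $0$-safe.

As in that paper, we assume that a safe policy exists. We let $\mathrm{OPT}$ be the supremum of $V^\sigma$ over safe policies $\sigma$. Given $\epsilon>0$, the task is to compute an $\epsilon$-safe policy $\pi$ with $V^\pi\ge\mathrm{OPT}$.

## 3 Two Ways of Approximating Without Losing Reward

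All our approximations are measured by the following relation.

**Definition 3.1** (Dominance)**.** For $x,y\in\mathbb R^{1+m}$ and $\eta\ge0$, we write $x\succeq_\eta y$ if $x_0\ge y_0$ and $x_i\le y_i+\eta$ for all $i\in[m]$.

Errors add along chains: $x\succeq_\eta y\succeq_{\eta'}z$ implies $x\succeq_{\eta+\eta'}z$. Moreover, $\succeq_\eta$ is preserved by adding the same vector to both sides, and by taking convex combinations with the same weights on both sides. We use these rules without further mention.

Replacing $\epsilon$ by $1/\lceil1/\epsilon\rceil$, we may assume that $1/\epsilon$ is an integer. Set

$$\delta:=\frac{\epsilon}{H(S+2A)},\qquad K:=\frac{2H}{\delta}\in\mathbb N,\qquad \Lambda:=\Big\{0,\frac1K,\frac2K,\dots,1\Big\}.$$

The *cell* of a vector $x$ is $(\lfloor x_1/\delta\rfloor,\dots,\lfloor x_m/\delta\rfloor)$, which depends only on its costs. For a finite set $X$, let $\operatorname{Trim}(X)\subseteq X$ consist of one vector of maximum reward from each cell that $X$ meets.

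The next lemma says that neither trimming a set nor restricting mixing weights to $\Lambda$ loses any reward.

**Lemma 3.2.** *(i) For every finite set $X\subseteq\mathbb R^{1+m}$ and $x\in X$, some $x'\in\operatorname{Trim}(X)$ satisfies $x'\succeq_\delta x$.*

*(ii) For all $x,y\in[-H,H]^{1+m}$ and $t\in[0,1]$, some $t'\in\Lambda$ satisfies $(1-t')x+t'y\succeq_\delta(1-t)x+ty$.*

## 4 Computing an Approximately-Safe Optimal Policy

### 4.1 List Construction Procedure

Algorithm 1 builds a list $L_h(s)$ of value vectors for each step and state. It evaluates Equation (1) on lists, one term at a time, and trims after each term. Line 6 performs the sum over successor states, Line 9 performs the sum over actions, and Line 10 enforces safety. The lists $Q_{a,j}$ and $Z_a$ are local to the pair $(h,s)$.

---

**Algorithm 1** Build Lists

1. $L_{H+1}(s)\leftarrow\{\mathbf 0\}$ for all $s\in[S]$
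2. **for** $h=H,\dots,1$ and each $s\in[S]$ **do**
3. $\quad$ **for** $a=1,\dots,A$ **do**
4. $\qquad Q_{a,0}\leftarrow\{f_h(s,a)\}$
5. $\qquad$ **for** $j=1,\dots,S$ **do**
6. $\qquad\quad Q_{a,j}\leftarrow\operatorname{Trim}\{\,q+p_h(j|s,a)\,y \mid q\in Q_{a,j-1},\ y\in L_{h+1}(j)\,\}$
7. $\quad Z_1\leftarrow Q_{1,S}$
8. $\quad$ **for** $a=2,\dots,A$ **do**
9. $\qquad Z_a\leftarrow\operatorname{Trim}\{\,(1-t)z+tq \mid z\in Z_{a-1},\ q\in Q_{a,S},\ t\in\Lambda\,\}$
10. $\quad L_h(s)\leftarrow\{\,z\in Z_A\mid z_i\le\epsilon\text{ for all }i\in[m]\,\}$

---

The inner loop adds to $f_h(s,a)$ vectors from step $h+1$ with nonnegative weights of total at most one, and Line 9 takes convex combinations. Hence the coordinates of all vectors formed at step $h$ have absolute value at most $H-h+1$. In particular, all vectors lie in $[-H,H]^{1+m}$.

### 4.2 Execution Procedure

With each vector kept in Line 6 or Line 9, we record one tuple $(q,y)$ or $(z,q,t)$ that produced it. Tracing these records back from $x\in L_h(s)$ expresses $x$ as a convex combination of one vector from each $Q_{a,S}$. It also expresses each of those through one vector from each $L_{h+1}(s')$. We thus obtain a distribution $g$ over actions and vectors $y^{a,s'}\in L_{h+1}(s')$ such that

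$$x=\sum_{a\in[A]}g_a\Big[f_h(s,a)+\sum_{s'\in[S]}p_h(s'|s,a)\,y^{a,s'}\Big].\tag{2}$$

We call $(g,y)$ the *decomposition* of $x$ in $L_h(s)$. Equation (2) is exact because trimming only deletes vectors. Note that $y^{a,s'}$ is defined for every pair $(a,s')$, even when $g_a=0$ or $p_h(s'|s,a)=0$.

Algorithm 2 defines a policy by following decompositions. It attaches a vector $x^\tau\in L_h(s)$ to every $\tau\in\mathcal T_h(s)$. During play, only the vector of the current trajectory is stored.

---

**Algorithm 2** Follow Decompositions

1. For an initial state $s$, let $x^{(s)}$ be a vector of maximum reward in $L_1(s)$.
2. At $\tau\in\mathcal T_h(s)$ with $h\le H$, look up the decomposition $(g,y)$ of $x^\tau$ in $L_h(s)$, and play $\pi(\cdot|\tau):=g$.
3. After action $a$ and next state $s'$, continue from Line 2 with $x^{\tau\oplus(a,s')}:=y^{a,s'}$.

---

### 4.3 Correctness and Running Time

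We first show that the lists approximately dominate every safe policy. Intuitively, a step loses $\delta$ per successor state and $2\delta$ per action, and these losses affect only the costs. Define

$$\eta_h:=(H-h+1)(S+2A)\,\delta\le\epsilon.$$

**Lemma 4.1.** *Let $\sigma$ be a safe policy. For all $h\in[H+1]$, $s\in[S]$, and $\tau\in\mathcal T_h(s)$, some $z\in L_h(s)$ satisfies $z\succeq_{\eta_h}U^\sigma(\tau)$.*

In particular, every $L_1(s)$ is nonempty, so Algorithm 2 is well defined. Next, we observe that its policy attains the stored vectors exactly.

**Lemma 4.2.** *The policy $\pi$ of Algorithm 2 satisfies $U^\pi(\tau)=x^\tau$ for every trajectory $\tau$.*

Together, the two lemmas give safety and optimality.

**Theorem 4.3.** *The policy $\pi$ of Algorithm 2 is $\epsilon$-safe and satisfies $V^\pi\ge\mathrm{OPT}$.*

Finally, the procedure is efficient because each list holds at most one vector per cell.

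**Theorem 4.4.** *For constant $m$, Algorithm 1 runs in time polynomial in $1/\epsilon$ and the size of $\mathcal M$. The same bound holds for computing $\pi(\cdot|\tau)$ for any given trajectory $\tau$.*

## A Proofs Omitted From Section 3

**Lemma 3.2.** *(i) For every finite set $X\subseteq\mathbb R^{1+m}$ and $x\in X$, some $x'\in\operatorname{Trim}(X)$ satisfies $x'\succeq_\delta x$.*

*(ii) For all $x,y\in[-H,H]^{1+m}$ and $t\in[0,1]$, some $t'\in\Lambda$ satisfies $(1-t')x+t'y\succeq_\delta(1-t)x+ty$.*

*Proof.* (i) Take the vector kept in the cell of $x$. Its reward is at least $x_0$, and each of its costs is within $\delta$ of the corresponding cost of $x$.

(ii) Round $t$ up to $\Lambda$ if $y_0\ge x_0$, and down otherwise. The two mixtures differ by $(t'-t)(y-x)$. This vector has nonnegative reward, and each of its costs is at most $2H/K=\delta$. □

## B Proofs Omitted From Section 4

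**Lemma 4.1.** *Let $\sigma$ be a safe policy. For all $h\in[H+1]$, $s\in[S]$, and $\tau\in\mathcal T_h(s)$, some $z\in L_h(s)$ satisfies $z\succeq_{\eta_h}U^\sigma(\tau)$.*

*Proof.* We use backward induction on $h$. For $h=H+1$, take $z=\mathbf 0$. Now fix $h\le H$ and $\tau\in\mathcal T_h(s)$. For each action $a$ and state $j$, the induction hypothesis provides $y^{a,j}\in L_{h+1}(j)$ with

$$y^{a,j}\succeq_{\eta_{h+1}}U^\sigma\big(\tau\oplus(a,j)\big).\tag{3}$$

*Summing over successors.* Fix $a$ and start from $q^{a,0}:=f_h(s,a)$. For $j=1,\dots,S$, Lemma 3.2(i) provides $q^{a,j}\in Q_{a,j}$ with $q^{a,j}\succeq_\delta q^{a,j-1}+p_h(j|s,a)\,y^{a,j}$. Hence $q^a:=q^{a,S}\in Q_{a,S}$ satisfies

$$q^a\succeq_{S\delta}f_h(s,a)+\sum_{j\in[S]}p_h(j|s,a)\,y^{a,j}.\tag{4}$$

*Mixing over actions.* We claim that, for every convex combination $w$ of $q^1,\dots,q^a$, some $z\in Z_a$ satisfies $z\succeq_{2a\delta}w$. For $a=1$, take $z=q^1$. For $a\ge2$, write $w=(1-t)w'+tq^a$, where $t\in[0,1]$ and $w'$ is a convex combination of $q^1,\dots,q^{a-1}$. By induction on $a$, some $z'\in Z_{a-1}$ satisfies $z'\succeq_{2(a-1)\delta}w'$. Part (ii) of Lemma 3.2 provides $t'\in\Lambda$, and then part (i) provides $z\in Z_a$, such that

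$$z\ \succeq_\delta\ (1-t')z'+t'q^a\ \succeq_\delta\ (1-t)z'+tq^a\ \succeq_{2(a-1)\delta}\ w.$$

This proves the claim.

*Passing the safety test.* Apply the claim with the weights $\sigma(\cdot|\tau)$. We obtain $z\in Z_A$ with

$$z\ \succeq_{2A\delta}\ \sum_{a\in[A]}\sigma(a|\tau)\,q^a\ \succeq_{S\delta+\eta_{h+1}}\ U^\sigma(\tau),$$

where the second relation follows from (4), (3), and (1). The errors sum to $\eta_h$, so $z\succeq_{\eta_h}U^\sigma(\tau)$. Since $\sigma$ is safe, $z_i\le U^\sigma_i(\tau)+\eta_h\le\epsilon$ for all $i\in[m]$. Thus $z$ survives Line 10 and belongs to $L_h(s)$. □

**Lemma 4.2.** *The policy $\pi$ of Algorithm 2 satisfies $U^\pi(\tau)=x^\tau$ for every trajectory $\tau$.*

*Proof.* If $\tau$ has length $H+1$, then $x^\tau=\mathbf 0$. For $\tau\in\mathcal T_h(s)$ with $h\le H$, Equation (2) reads

$$x^\tau=\sum_{a\in[A]}\pi(a|\tau)\Big[f_h(s,a)+\sum_{s'\in[S]}p_h(s'|s,a)\,x^{\tau\oplus(a,s')}\Big].$$

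These are the terminal condition and the recursion (1) that define $U^\pi$. □

**Theorem 4.3.** *The policy $\pi$ of Algorithm 2 is $\epsilon$-safe and satisfies $V^\pi\ge\mathrm{OPT}$.*

*Proof.* For every $\tau\in\mathcal T_h(s)$, Lemma 4.2 gives $U^\pi(\tau)=x^\tau\in L_h(s)$. All vectors in this list have costs at most $\epsilon$, so $\pi$ is $\epsilon$-safe.

Let $\sigma$ be safe and let $s$ be any state. By Lemma 4.1, $L_1(s)$ contains a vector with reward at least $U_0^\sigma((s))$. Since $x^{(s)}$ has maximum reward in that list, $U_0^\pi((s))=x_0^{(s)}\ge U_0^\sigma((s))$. Averaging over $s\sim\beta$ gives $V^\pi\ge V^\sigma$, and taking the supremum over $\sigma$ gives $V^\pi\ge\mathrm{OPT}$. □

**Theorem 4.4.** *For constant $m$, Algorithm 1 runs in time polynomial in $1/\epsilon$ and the size of $\mathcal M$. The same bound holds for computing $\pi(\cdot|\tau)$ for any given trajectory $\tau$.*

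*Proof.* The box $[-H,H]^{1+m}$ meets $(K+1)^m$ cells, where $K=2H^2(S+2A)/\epsilon$. Every list therefore has at most $(K+1)^m$ elements. Algorithm 1 makes at most $HSA(S+1)$ calls to $\operatorname{Trim}$, each on at most $(K+1)^{2m+1}$ vectors. A call is carried out by sorting its vectors by cell.

To bound the size of the numbers, let $D$ be the product of all denominators in $\mathcal M$. Suppose $d$ is a common denominator for the vectors at step $h+1$. Then $Dd$ is one for all the lists $Q_{a,j}$ at step $h$, and each round of Line 9 multiplies it by $K$. Hence $DK^Ad$ is a common denominator at step $h$. Every coordinate is thus an integer multiple of $(DK^A)^{-H}$ in $[-H,H]$, and it can be stored exactly in $O(H(\log D+A\log K))$ bits.

Finally, computing $\pi(\cdot|\tau)$ takes one scan of an initial list and at most $H$ decompositions. Each decomposition follows $O(SA)$ records, and each probability $g_a$ is a product of at most $A$ numbers from $\Lambda$. □
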